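# Hourglass Resolutions and the Representation Dimension of Multiparameter Persistence

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiparameter persistence modules have no barcode, so they are often described by resolutions whose terms come from a fixed finite family. Auslander's representation dimension measures how long such resolutions must be, and Blanchette, Brüstle and Hanson asked for its value on the $n$-dimensional grid. For large grids, standard methods place it between $\lfloor n/2\rfloor+2$ and $2n$. In this work, we prove that it is at most $n+1$ for every grid and every field, and that it equals $n+1$ once every side has at least $n^2$ points. The upper bound has two steps, the first in the spirit of hourglass persistence. We let inclusions and contractions run along a common schedule, and glue the barcodes of all schedules into a resolution of length $n-1$. We then concatenate a forward and a backward resolution, which accommodates projective and injective modules together at no cost in length. Our results determine the representation dimension of every two-dimensional grid, and show that it is at most three for every finite poset of order dimension two.

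## 1 Introduction

A one-parameter persistence module is a direct sum of intervals. With $n\ge2$ parameters there is no comparable classification (Carlsson & Zomorodian, 2009). A common response is to resolve a module by simple pieces, such as hooks or intervals, and to record the terms as a signed barcode (Botnan et al., 2024; Blanchette et al., 2023). One would like these resolutions to be short. Among finite families that contain the projective and injective modules, the best worst-case length, plus two, is the *representation dimension* (Auslander, 1971).

However, this number is hard to compute, because it is a minimum over all such families. It is always finite (Iyama, 2003), and no value above three was known before Rouquier (2006). Blanchette et al. (2023, Remark 5.6) pose the problem of determining it for the $n$-dimensional grid. Subadditivity under tensor products (Xi, 2000) gives the upper bound $2n$. When all sides have at least three points, the criterion of Oppermann (2009), applied to products of $3\times3$ grids, gives the lower bound $\lfloor n/2\rfloor+2$. To our knowledge, the value was open even for $n=2$.

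Familiar families do not close this gap. Resolutions by all hooks can have length $2n-2$ (Botnan et al., 2024). Resolutions by all intervals on an $m\times\ell$ grid can have length $2\ell-2$ when $m\ge\ell+2$ (Aoki, 2026).

A useful viewpoint is the *hourglass persistence* of Ji, Roy & Garg (2026). They cut a space into pieces and follow its homology while the pieces are included and contracted in an interleaved order. They also show that concatenating a forward pass with a backward pass retains more than the two passes do separately. Our construction for modules has a loose analogue of each idea and gives the following result.

> **Main result.** Over any field, every $n$-dimensional grid has representation dimension at most $n+1$. Equality holds if $n\ge2$ and every side has at least $n^2$ points.

Our work relates to earlier work in three ways. (1) Restricting a module to lines is the basis of the fibered barcode (Lesnick & Wright, 2015). We glue such restrictions back into a resolution, with a convexity argument in the style of cellular resolutions (Bayer & Sturmfels, 1998). (2) Encoding a module as a two-sided complex goes back to stable module theory (Auslander & Bridger, 1969; Kato, 2007). The new point is that our resolution preserves this class of complexes. (3) The lower bound combines Oppermann's method with a poset embedding of Bergman (2023). We use the viewpoint of Ji et al. (2026), but none of their theorems.

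Table 1 gives an overview. All proofs are in the Appendix.

| Item | Outcome | Section |
|---|---|---|
| Hourglass complex | Hook resolutions of length $n-1$ | 3 |
| Forward–backward complexes | $\operatorname{repdim}\le n+1$ for all grids | 4 |
| Tori inside grids | $\operatorname{repdim}=n+1$ for large grids | 5 |
| Order dimension two | $\operatorname{repdim}\le3$ | 6 |

*Table 1: Overview of the results.*

## 2 Background and Preliminaries

Fix a field $\Bbbk$. A **module** over a finite poset $Q$ is a functor from $Q$ to finite-dimensional $\Bbbk$-vector spaces. The indecomposable projective $P_a$ equals $\Bbbk$ on $\{z\ge a\}$, and the indecomposable injective $I_b$ equals $\Bbbk$ on $\{z\le b\}$. Both vanish elsewhere and have identity maps on their supports. We have $\operatorname{Hom}(P_a,X)=X(a)$.

Intuitively, $P_a$ is a *forward* feature, which is included at $a$ and never dies. The module $I_b$ is a *backward* feature, which is present from the start and is later contracted.

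Write $[m]=\{0,\dots,m-1\}$. Throughout, $G=[m_1]\times\dots\times[m_n]$ is a **grid** with the product order, where $n\ge2$ and all $m_i\ge2$. Modules over $G$ are extended by zero to $\mathbb Z^n$ when needed. Subposets carry the induced order.

**Definition 1.** Let $\mathcal M$ be a finite family of modules, and let $\operatorname{add}\mathcal M$ consist of the direct summands of finite direct sums of its members. An **$\mathcal M$-resolution** of $X$ of length at most $r$ is an exact sequence
$$0\to M_r\to\dots\to M_0\to X\to0,\qquad M_j\in\operatorname{add}\mathcal M,$$
that stays exact under $\operatorname{Hom}(M,-)$ for every $M\in\mathcal M$.

**Definition 2.** The family $\mathcal M$ is a **generator–cogenerator** if $\operatorname{add}\mathcal M$ contains every $P_a$ and every $I_b$. The **representation dimension** $\operatorname{repdim}Q$ is the least global dimension of $\operatorname{End}(\bigoplus_{M\in\mathcal M}M)$ over all generator–cogenerators.

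We use two results of Auslander (1971); see also Erdmann et al. (2004).

- **(A1)** For a generator–cogenerator $\mathcal M$ and $r\ge0$, this global dimension is at most $r+2$ if and only if every module has an $\mathcal M$-resolution of length at most $r$.
- **(A2)** We have $\operatorname{repdim}Q\le2$ if and only if $Q$ has finitely many indecomposable modules up to isomorphism.

Let $\mathsf D$ be the bounded derived category of modules over $G$. Complexes are graded cohomologically, so the shift $X[k]$ of a module lies in degree $-k$. We also use two standard facts.

- **(D1)** In the derived category of a finite chain, a bounded complex is the direct sum of its shifted cohomology modules, and each of these is a direct sum of intervals.
- **(D2)** The category $\mathsf D$ is equivalent to the homotopy category of bounded complexes of injectives. Each such complex is the direct sum of a contractible complex and a minimal one. The minimal one is determined up to isomorphism by the object of $\mathsf D$.

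Finally, if $0\to X\to J^0\to J^1\to\cdots$ is the minimal injective coresolution, the **cosyzygies** of $X$ are $\Omega^{-k}X=\ker(J^k\to J^{k+1})$ for $k\ge0$. Thus $\Omega^0X=X$, and $\Omega^{-k}X=0$ for $k>n$.

## 3 Persistence Goes Along Schedules

A feature that is included at $a$ and contracted at $b>a$ is the **hook** $H(a,b)=P_a/P_b$. Hooks depend on $2n$ parameters. We reduce this number to $n+1$ by asking that inclusion and contraction follow the same schedule.

**Definition 3 (Schedules).** Let $\mathbf 1=(1,\dots,1)$ and $V=\mathbb R^n/\mathbb R\mathbf 1$. The **schedule** of $y\in V$ is the chain
$$\{\lfloor y+t\mathbf 1\rfloor : t\in\mathbb R\}\subset\mathbb Z^n,$$
where the floor is taken coordinatewise. A pair $a\le b$ in $\mathbb Z^n$ is **balanced** if some schedule contains both points. The family $\mathcal H$ of **balanced hooks** consists of all $P_a$ with $a\in G$, and all $H(a,b)$ with $a<b$ a balanced pair in $G$.

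Equivalently, $a\le b$ is balanced when any two coordinates of $b-a$ differ by at most one. A schedule advances the coordinates in a fixed cyclic order, with ties allowed.

The hyperplanes $y_i-y_j\in\mathbb Z$ cut $V$ into relatively open simplices, which we call **cells**. A point $z$ lies on the schedule of $y$ exactly when
$$|(y_i-z_i)-(y_j-z_j)|<1\quad\text{for all }i,j.$$
This condition on $y$ defines a bounded open union of cells. Hence the schedule depends only on the cell, and we use the same letter $\sigma$ for both. It also follows that only finitely many schedules meet $G$, and that the schedule of a face of $\sigma$ is contained in the schedule of $\sigma$.

**Definition 4.** Let $\lfloor z\rfloor_\sigma$ be the largest point of the schedule $\sigma$ that is $\le z$. For a module $X$ over $G$, define the module $K_\sigma X$ over $G$ by
$$(K_\sigma X)(z)=X(\lfloor z\rfloor_\sigma).$$

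The functor $K_\sigma$ is exact, and we apply it to complexes degree by degree. It turns the barcode along $\sigma$ into a sum of hooks.

**Proposition 1.** *For a bounded complex $C$, the complex $K_\sigma C$ is isomorphic in $\mathsf D$ to a finite direct sum of shifted balanced hooks. If $P_a[k]$ or $H(a,b)[k]$ occurs in this sum, then $H^{-k}(C)(a)\ne0$.*

If $\tau$ is a face of $\sigma$, then $\lfloor z\rfloor_\tau\le\lfloor z\rfloor_\sigma\le z$. This gives natural maps $K_\tau C\to K_\sigma C\to C$, along which we glue.

**Definition 5 (Hourglass complex).** Orient all cells, giving the top cells a common orientation of $V$. Put $K_jC=\bigoplus_{\dim\sigma=n-1-j}K_\sigma C$. The **hourglass complex** of $C$ is
$$0\to K_{n-1}C\to\dots\to K_1C\to K_0C\to C\to0. \tag{1}$$
Its differentials are the maps $K_\tau C\to K_\sigma C$ multiplied by the incidence signs. The last map is the sum of the maps $K_\sigma C\to C$.

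> **Theorem 1.** *For every bounded complex $C$, the sequence (1) is an exact sequence of complexes. It stays exact under $\operatorname{Hom}_{\mathsf D}(H[k],-)$ for all $H\in\mathcal H$ and $k\in\mathbb Z$. In particular, every module has a functorial $\mathcal H$-resolution of length at most $n-1$.*

The theorem has a topological reading. Suppose $C$ is the chain complex of a multifiltered space $Y$. Maps from shifts of $H(a,b)$ to $C$ then compute the relative homology of $(Y_b,Y_a)$. This is the state of an hourglass sequence that has included everything up to $b$ and contracted everything up to $a$. So (1) is exact on every hourglass state of every schedule.

**Example 1.** For $n=2$, the schedules are the diagonals and the staircases between adjacent diagonals. Let $G=[2]^2$, and let $X\subset P_{00}$ be supported on $\{10,01,11\}$. Three diagonals and four staircases meet $G$, and (1) reads
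$$0\to P_{10}\oplus P_{11}\oplus P_{01}\to P_{10}^{2}\oplus P_{01}^{2}\to X\to0 .$$

## 4 Modules Go Forward and Backward

Theorem 1 does not yet bound the representation dimension, because $\mathcal H$ misses most injectives. Every new member of a family imposes a new exactness condition, so adding injectives could lengthen the resolutions. To control this, we first build the injectives into the object being resolved.

**Definition 6 (FB-complexes).** A bounded complex $C$ is a **forward–backward (FB) complex** if

- **(F)** $\operatorname{Hom}_{\mathsf D}(P_a,C[i])=0$ for all $a$ and all $i>0$, that is, $H^i(C)=0$ for $i>0$;
- **(B)** $\operatorname{Hom}_{\mathsf D}(I_b,C[i])=0$ for all $b$ and all $i\le0$.

The **waist** of a complex of injectives $J$ is $Z^0J=\ker(J^0\to J^1)$.

**Proposition 2.** *Every module is the waist of an FB-complex of injectives.*

This complex is a concatenation of two halves. The right half coresolves $X$. The left half resolves the subspaces $\operatorname{Hom}(I_b,X)\subseteq X(0)$, which grow by inclusion as $b$ increases. The left half is usually not exact, which is why we need Theorem 1 for complexes.

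**Proposition 3.** *If $C$ is an FB-complex, then so is $K_\sigma C$ for every schedule $\sigma$.*

The reason is that two numbers coincide on a grid. Let $s(a)$ count the nonzero coordinates of $a$. Condition (B) forces the cohomology of $C$ at $a$ into degrees above $-s(a)$. In turn, a hook born at $a$ has no $\operatorname{Ext}$ groups from injectives in degrees below $s(a)$.

We can now resolve an FB-complex by (1) and take waists. The waist of the minimal injective model of $H[k]$ is $\Omega^{-k}H$, which tells us which family to use.

> **Theorem 2.** *Let*
> $$\mathcal M=\{I_b: b\in G\}\cup\{\Omega^{-k}H : H\in\mathcal H,\ 0\le k\le n\}.$$
> *Every module over $G$ has an $\mathcal M$-resolution of length at most $n-1$. Consequently, $\operatorname{repdim}G\le n+1$.*

## 5 Optimality

We now show that no family does better on a large grid. A **crown** is the face poset of a circle subdivided into at least two edges. A product of $d$ crowns is thus the face poset of a $d$-dimensional torus. A single crown needs at least two coordinates, but different crowns can share them.

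**Proposition 4.** *For every $n\ge2$, some product of $n-1$ crowns is a subposet of $[n^2]^n$. For $n=2$ and $n=3$, the grids $[3]^2$ and $[6]^3$ suffice.*

The next statement is an instance of the method of Oppermann (2009). We include a direct proof that works over every field.

**Proposition 5.** *Suppose $G$ contains a product of $d\ge1$ crowns. For every finite family $\mathcal N$, some module $X$ admits no exact sequence $0\to N_{d-1}\to\dots\to N_0\to X\to0$ with all $N_j\in\operatorname{add}\mathcal N$. Hence $\operatorname{repdim}G\ge d+2$.*

Together with Theorem 2, these propositions give the exact value.

> **Theorem 3.** *If $m_i\ge n^2$ for all $i$, then $\operatorname{repdim}G=n+1$ over every field.*

Proposition 5 places no condition on $\mathcal N$ and asks only for ordinary exactness. So the length $n-1$ in Theorem 1 is also optimal on these grids.

## 6 Extension to Posets of Order Dimension Two

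A finite poset has **order dimension at most two** if it is a subposet of a two-dimensional grid. These are the posets that arise from ordering a finite set by two filtration functions at once.

**Theorem 4.** *Every finite poset of order dimension at most two has representation dimension at most three.*

The hypothesis cannot be relaxed to order dimension three, since $\operatorname{repdim}[6]^3=4$.

For $m\ge\ell\ge2$, the grid $[m]\times[\ell]$ has finitely many indecomposables exactly when $\ell=2$ and $m\le4$ (Leszczyński, 1994; see also Bauer et al., 2020). This completes the two-parameter case.

**Corollary 1.** *For $m\ge\ell\ge2$, the representation dimension of $[m]\times[\ell]$ is $2$ if $\ell=2$ and $m\le4$, and is $3$ otherwise.*

## 7 Conclusion

We have determined the representation dimension of every two-dimensional grid, and of every $n$-dimensional grid whose sides have at least $n^2$ points. For the large grids, the value $n+1$ is attained by an explicit family: the injectives, the balanced hooks and their cosyzygies.

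For $n\ge3$ and shorter sides, we obtain in general only the bounds $\lfloor n/3\rfloor+2\le\operatorname{repdim}G\le n+1$. The lower one follows from Proposition 5, because $[2]^3$ contains a crown. The exact values in this range remain open. It would also be interesting to know whether the bound $n+1$ holds for every poset of order dimension $n$.

## References

- T. Aoki. Interval endomorphism algebras of posets: Reedy structure, combinatorics, and homological theory. arXiv:2609.15927, 2026.
- M. Auslander. *Representation Dimension of Artin Algebras*. Queen Mary College Mathematics Notes, 1971.
- M. Auslander and M. Bridger. *Stable Module Theory*. Mem. Amer. Math. Soc. 94, 1969.
- U. Bauer, M. B. Botnan, S. Oppermann, and J. Steen. Cotorsion torsion triples and the representation theory of filtered hierarchical clustering. *Adv. Math.*, 2020.
- D. Bayer and B. Sturmfels. Cellular resolutions of monomial modules. *J. Reine Angew. Math.*, 1998.
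- G. M. Bergman. Some frustrating questions on dimensions of products of posets. arXiv:2312.12615, 2023.
- B. Blanchette, T. Brüstle, and E. J. Hanson. Exact structures for persistence modules. arXiv:2308.01790, 2023.
- M. B. Botnan, S. Oppermann, S. Oudot, and L. Scoccola. On the bottleneck stability of rank decompositions of multi-parameter persistence modules. *Adv. Math.*, 2024.
- G. Carlsson and A. Zomorodian. The theory of multidimensional persistence. *Discrete Comput. Geom.*, 2009.
- K. Erdmann, T. Holm, O. Iyama, and J. Schröer. Radical embeddings and representation dimension. *Adv. Math.*, 2004.
- E. Faber, G. Muller, and K. E. Smith. Non-commutative resolutions of toric varieties. *Adv. Math.*, 2019.
- A. Hanlon, J. Hicks, and O. Lazarev. Resolutions of toric subvarieties by line bundles and applications. *Forum Math. Pi*, 2024.
- O. Iyama. Finiteness of representation dimension. *Proc. Amer. Math. Soc.*, 2003.
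- M. Ji, I. Roy, and V. Garg. Contraction and hourglass persistence for learning on graphs, simplices, and cells. *ICLR*, 2026.
- K. Kato. Morphisms represented by monomorphisms. *J. Pure Appl. Algebra*, 2007.
- M. Lesnick and M. Wright. Interactive visualization of 2-D persistence modules. arXiv:1512.00180, 2015.
- Z. Leszczyński. On the representation type of tensor product algebras. *Fund. Math.*, 1994.
- S. Oppermann. Lower bounds for Auslander's representation dimension. *Duke Math. J.*, 2009.
- C. M. Ringel. On the representation dimension of artin algebras. *Bull. Inst. Math. Acad. Sin. (N.S.)*, 2012.
- R. Rouquier. Representation dimension of exterior algebras. *Invent. Math.*, 2006.
- P. Schneider and U. Stuhler. Representation theory and sheaves on the Bruhat–Tits building. *Publ. Math. IHÉS*, 1997.
- C. Xi. On the representation dimension of finite dimensional algebras. *J. Algebra*, 2000.

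# Appendix

## A Proofs for Section 3

**Proof of Proposition 1.** Let $z\in G$. If some point of $\sigma\cap G$ is $\le z$, then $\lfloor z\rfloor_\sigma$ is the largest such point. Otherwise $\lfloor z\rfloor_\sigma\notin G$. So $K_\sigma$ is restriction to the finite chain $\sigma\cap G$, followed by the exact functor
$$Y\longmapsto\big(z\mapsto Y(\lfloor z\rfloor_\sigma)\big),$$
where the value is zero if $\lfloor z\rfloor_\sigma\notin G$.

For $a\in\sigma$, we have $\lfloor z\rfloor_\sigma\ge a$ if and only if $z\ge a$. Hence this functor sends a bar born at $a$ and dying at $b$ to $H(a,b)$, and a bar born at $a$ that never dies to $P_a$. Now apply (D1) to the restriction of $C$. A bar in degree $-k$ can be born at $a$ only if $H^{-k}(C)(a)\neq0$. ∎

The key lemma treats points and balanced pairs together. Let $Q_1=\mathbb Z^n$. Let $Q_2$ be the set of balanced pairs $(a,b)$, including those with $a=b$, ordered as a subset of $\mathbb Z^{2n}$. Applying $\lfloor\cdot\rfloor_\sigma$ to each entry maps $Q_r$ to itself.

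**Lemma 1.** *Let $r\in\{1,2\}$, let $\Phi$ be any functor from $Q_r$ to vector spaces, and let $q\in Q_r$. With the signs of Definition 5, the following sequence is exact:*
$$0\to\bigoplus_{\dim\sigma=0}\Phi(\lfloor q\rfloor_\sigma)\to\dots\to\bigoplus_{\dim\sigma=n-1}\Phi(\lfloor q\rfloor_\sigma)\to\Phi(q)\to0. \tag{2}$$

**Proof.** The sequence is a complex by the usual identities for incidence signs. At the last step we use that a cell of codimension one lies in two top cells, with opposite signs.

Suppose first that $\Phi$ is representable, so that it equals $\Bbbk$ on $\{p\ge q'\}$ and zero elsewhere. If $q'\not\le q$, every term vanishes. So assume $q'\le q$, and let $W\subset V$ be the union of the cells $\sigma$ with $\lfloor q\rfloor_\sigma\ge q'$.

Let $a'\le a$ be corresponding entries of $q'$ and $q$, and let $y$ lie in the cell $\sigma$. Then $\lfloor a\rfloor_\sigma\ge a'$ if and only if the schedule meets the box $[a',a]$. This means that some $t$ satisfies $a_i'\le y_i+t<a_i+1$ for all $i$. Eliminating $t$ gives
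$$y_j-y_i<a_j+1-a'_i\qquad\text{for all }i,j.$$
Thus $W$ is an intersection of $r$ bounded open convex polyhedra. It is nonempty, because some schedule contains all entries of $q$, and for that schedule $\lfloor q\rfloor_\sigma=q$.

Without its last term, (2) is therefore the cellular cochain complex of $(\overline W,\partial W)$, an $(n-1)$-ball relative to its boundary. Its cohomology is $\Bbbk$ in the top degree and zero elsewhere. Summing the coefficients of the top cells identifies the top cohomology with $\Phi(q)=\Bbbk$. So (2) is exact for representable functors, and hence for their direct sums.

For general $\Phi$, let $h_j(\Phi)$ be the homology of (2), with $\Phi(q)$ in homological degree $-1$. Choose an exact sequence $0\to\Phi'\to\Psi\to\Phi\to0$ in which $\Psi$ is a direct sum of representables. The terms of (2) are exact functors of $\Phi$, so $h_j(\Phi)\cong h_{j-1}(\Phi')$. Since $h_j$ vanishes on all functors for $j<-1$, induction on $j$ finishes the proof. ∎

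**Proof of Theorem 1.** Lemma 1 with $r=1$ and $\Phi=C^i$ shows that (1) is exact in each degree and at each point of $G$.

We have $\operatorname{Hom}_{\mathsf D}(P_a[k],C)=H^{-k}(C(a))$. So Lemma 1 with $r=1$ and $\Phi=H^{-k}(C)$ gives exactness under $\operatorname{Hom}_{\mathsf D}(P_a[k],-)$.

Now let $a<b$ be a balanced pair in $G$. Define a functor on $Q_2$ by
$$\Phi(u,v)=H^{-k-1}\big(\operatorname{Cone}(C(u)\to C(v))\big).$$
The projective resolution $0\to P_b\to P_a\to H(a,b)\to0$ gives
$$\operatorname{Hom}_{\mathsf D}(H(a,b)[k],C)=\Phi(a,b),\qquad \operatorname{Hom}_{\mathsf D}(H(a,b)[k],K_\sigma C)=\Phi(\lfloor a\rfloor_\sigma,\lfloor b\rfloor_\sigma).$$
These identifications are compatible with the maps in (1), so Lemma 1 with $r=2$ applies.

For the last assertion, take $C$ to be a module and use Proposition 1. ∎

## B Proofs for Section 4

**Proof of Proposition 2.** For $b\le b'$ there is a natural surjection $I_{b'}\to I_b$. So $FX(b)=\operatorname{Hom}(I_b,X)$ defines a module $FX$ over $G$. We have $FI_b=P_b$. By the Yoneda lemma, $F$ induces a bijection $\operatorname{Hom}(I,Y)\to\operatorname{Hom}(FI,FY)$ for every injective $I$ and every module $Y$.

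A finite projective resolution of $FX$ is therefore the image under $F$ of a complex
$$0\to J^{-r}\to\dots\to J^{-1}\to X$$
with each $J^i$ injective. Splice this complex with a finite injective coresolution $X\to J^0\to J^1\to\cdots$. The resulting complex $J$ has waist $X$ and satisfies (F).

The complex $\operatorname{Hom}(I_b,J)$ computes the groups in (B). Its cocycles in degree zero form $FX(b)$, and its negative part resolves $FX(b)$. So its cohomology vanishes in all degrees $\le0$. ∎

**Proof of Proposition 3.** Condition (F) holds because $K_\sigma$ is exact. We prove (B) in two steps. Recall that $s(a)=\#\{i:a_i>0\}$.

*Step 1: $H^{-k}(C)(a)=0$ for $k\ge s(a)$.* On the chain $[m]$, the module $P_0=I_{m-1}$ is injective. For $c>0$ there is an exact sequence $0\to P_c\to I_{m-1}\to I_{c-1}\to0$. Taking external tensor products gives an injective coresolution $J^0\to\dots\to J^{s(a)}$ of $P_a$ over $G$.

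In $\mathsf D$, the module $P_a$ is thus an iterated extension of the objects $J^j[-j]$ with $0\le j\le s(a)$. For $k\ge s(a)$, condition (B) gives
$$\operatorname{Hom}_{\mathsf D}(J^j[-j],C[-k])=\operatorname{Hom}_{\mathsf D}(J^j,C[j-k])=0 .$$
Hence $H^{-k}(C)(a)=\operatorname{Hom}_{\mathsf D}(P_a,C[-k])=0$.

*Step 2: if $Y$ is supported on $\{z\ge a\}$, then $\operatorname{Ext}^j(I_b,Y)=0$ for $j<s(a)$.* On $[m]$, the module $I_{m-1}=P_0$ is projective. For $c<m-1$ there is an exact sequence $0\to P_{c+1}\to P_0\to I_c\to0$. Taking external tensor products gives a projective resolution of $I_b$ whose $j$-th term is a sum of modules $P_z$ with $s(z)=j$. If $j<s(a)$, then $z\not\ge a$, so $\operatorname{Hom}(P_z,Y)=0$.

By Proposition 1, condition (F) and Step 1, the complex $K_\sigma C$ is a sum of objects $H[k]$, where $H$ is a hook born at some $a$ and $0\le k<s(a)$. For $i\le0$ we have $k+i<s(a)$. Step 2 then gives $\operatorname{Hom}_{\mathsf D}(I_b,H[k+i])=0$, which is (B). ∎

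We need two more lemmas. The first breaks (1) into short exact sequences. Put $C_0=C$, and let $C_j$ be the image of $K_jC\to K_{j-1}C$ for $j\ge1$. By Theorem 1 there are exact sequences of complexes
$$0\to C_{j+1}\to K_jC\to C_j\to0,\qquad 0\le j\le n-1, \tag{3}$$
with $C_n=0$.

**Lemma 2.** *Let $0\le j\le n-1$.*

1. *For every shift $T$ of a balanced hook, the map $\operatorname{Hom}_{\mathsf D}(T,K_jC)\to\operatorname{Hom}_{\mathsf D}(T,C_j)$ is surjective.*
2. *If $C$ is an FB-complex, then so is $C_j$.*

**Proof.** (1) We use descending induction on $j$. The case $j=n-1$ holds because $C_n=0$. Assume the statement for some $j\ge1$.

We claim that $\operatorname{Hom}_{\mathsf D}(T,C_j)\to\operatorname{Hom}_{\mathsf D}(T,K_{j-1}C)$ is injective. Let $x$ lie in its kernel, and lift $x$ to $y\in\operatorname{Hom}_{\mathsf D}(T,K_jC)$. Then $y$ maps to zero in $\operatorname{Hom}_{\mathsf D}(T,K_{j-1}C)$. By Theorem 1, $y$ comes from $\operatorname{Hom}_{\mathsf D}(T,K_{j+1}C)$, where $K_nC=0$. The composite $K_{j+1}C\to K_jC\to C_j$ is zero, so $x=0$.

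This injectivity holds for all shifts of $T$. The long exact sequence of (3), with $j-1$ in place of $j$, now gives the statement for $j-1$.

(2) By Proposition 3, each $K_jC$ is an FB-complex. Taking $T=P_a[-i]$ in the injectivity above shows that $H^i(C_j)$ embeds in $H^i(K_{j-1}C)$ for $j\ge1$. This gives (F). Condition (B) follows by ascending induction on $j$ from the exact sequence
$$\operatorname{Hom}_{\mathsf D}(I_b,C_j[i-1])\to\operatorname{Hom}_{\mathsf D}(I_b,C_{j+1}[i])\to\operatorname{Hom}_{\mathsf D}(I_b,K_jC[i]).\qquad ∎$$

**Lemma 3.** *Let $U$ and $J$ be bounded complexes of injectives. If $U$ satisfies (F) and $J$ satisfies (B), then every map $Z^0U\to Z^0J$ extends to a chain map $g:U\to J$.*

**Proof.** The sequence $0\to Z^0U\to U^0\to U^1\to\cdots$ is exact, and each $J^i$ is injective. The usual comparison argument therefore gives $g^i$ for $i\ge0$.

Let $i<0$, and suppose $g$ is defined in degrees above $i$. The map $g^{i+1}d:U^i\to J^{i+1}$ is a cocycle of degree $i+1\le0$ in the complex $\operatorname{Hom}(U^i,J)$. Since $U^i$ is injective, (B) shows that it equals $dg^i$ for some $g^i:U^i\to J^i$. ∎

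**Proof of Theorem 2.** Let $C$ be an FB-complex. We begin with an observation.

$(\ast)$ *If $E$ is a bounded complex of injectives that is isomorphic in $\mathsf D$ to $K_jC$, then $Z^0E\in\operatorname{add}\mathcal M$.*

Indeed, Proposition 1 and (F) show that $K_jC$ is a sum of objects $H[k]$ with $H\in\mathcal H$ and $k\ge0$. By (D2), $E$ is the direct sum of their minimal injective models and a contractible complex. The former have waists $\Omega^{-k}H$, and the latter has an injective waist.

We now prove the following claim by descending induction on $j$.

*Claim. If $J$ is a bounded complex of injectives that is isomorphic in $\mathsf D$ to $C_j$, then $Z^0J$ has an $\mathcal M$-resolution of length at most $n-1-j$.*

For $j=n-1$ this is $(\ast)$. Let $j<n-1$. By Lemma 2(2), $J$ is an FB-complex. Represent $K_jC\to C_j$ by a chain map $f:E\to J$, where $E$ is a bounded complex of injectives. After adding the contractible complex $\operatorname{Cone}(\mathrm{id}_J)[-1]$ to $E$, we may assume that $f$ is a split surjection in each degree. Then $J'=\ker f$ is a bounded complex of injectives, and it is isomorphic in $\mathsf D$ to $C_{j+1}$ by (3). Taking waists gives an exact sequence
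$$0\to Z^0J'\to Z^0E\to Z^0J. \tag{4}$$

We show that every map $u:M\to Z^0J$ with $M\in\mathcal M$ lifts to $Z^0E$.

- Suppose $M=I_b$. By (B), $u=dh$ for some $h:M\to J^{-1}$. Lift $h$ to $h':M\to E^{-1}$ using the splitting. Then $dh'$ lifts $u$.
- Suppose $M=\Omega^{-k}H$. Then $M=Z^0U$, where $U$ is the minimal injective model of $H[k]$. Since $k\ge0$, the complex $U$ satisfies (F), so Lemma 3 extends $u$ to a chain map $g:U\to J$. By Lemma 2(1) and (D2), we have $g=fg'+dh+hd$ for a chain map $g':U\to E$ and a homotopy $h$. Using the splittings, choose $h'$ with $fh'=h$. The chain map $g'+dh'+h'd$ lifts $g$, and its restriction to $Z^0U$ lifts $u$.

Since $\mathcal M$ contains the projectives, the last map in (4) is surjective. So (4) is a short exact sequence that stays exact under $\operatorname{Hom}(M,-)$ for all $M\in\mathcal M$. Its middle term lies in $\operatorname{add}\mathcal M$ by $(\ast)$. By induction, its left term has an $\mathcal M$-resolution of length at most $n-2-j$. Splicing proves the claim.

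Given a module $X$, take $C=J$ from Proposition 2 and apply the claim with $j=0$. Finally, $\mathcal M$ is a finite generator–cogenerator, so (A1) gives $\operatorname{repdim}G\le n+1$. ∎

## C Proofs for Section 5

**Proof of Proposition 4.** The points $(0,1),(1,0),(1,2),(2,1)$ form a crown in $[3]^2$. The poset $S=\{0,1\}^3\setminus\{000,111\}$ is also a crown. Following Bergman (2023, Corollary 2.2), define
$$e:S\times[w]^2\to[2w]^3,\qquad e(h,x,y)_i=\begin{cases}x&\text{if }h_i=0,\\ w+y&\text{if }h_i=1.\end{cases}$$
This map preserves order. Conversely, suppose $e(h,x,y)\le e(h',x',y')$. Then $h\le h'$. Some $i$ has $h'_i=0$, hence $h_i=0$, which gives $x\le x'$. Some $j$ has $h_j=1$, hence $h_j'=1$, which gives $y\le y'$. So $e$ is an embedding.

Let $w(n)$ be the least $w$ such that $[w]^n$ contains a product of $n-1$ crowns. Thus $w(2)\le3$. For $n\ge3$, put $r=\lfloor n/3\rfloor$ and $n'=n-r=\lceil2n/3\rceil$. Since $2r\le n'$, we can apply $e$ to $r$ disjoint pairs of coordinates. This embeds $S^r\times[w]^{n'}$ in $[2w]^n$, so
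$$w(n)\le2\,w(\lceil2n/3\rceil).$$
For small $n$, the recursion gives the following bounds, each of which is at most $n^2$.

| $n$ | 2 | 3 | 4 | 5–6 | 7–9 | 10–13 | 14–16 |
|---|---|---|---|---|---|---|---|
| Bound on $w(n)$ | 3 | 6 | 12 | 24 | 48 | 96 | 192 |

For $n\ge17$, induction gives $w(n)\le 8(n+1)^2/9\le n^2$. ∎

For Proposition 5, let $T$ be a product of $d$ crowns and let $R=\Bbbk[t_1^{\pm1},\dots,t_d^{\pm1}]$. On the $i$-th crown, place $\Bbbk[t_i^{\pm1}]$ at every element. Let one cover relation act by $t_i$ and all others by the identity. The external tensor product of these functors is a functor $L$ from $T$ to free $R$-modules of rank one.

**Lemma 4.** *For $R$-modules $A$ and $B$ of finite length, the exact functor $L\otimes_R-$ induces an injection*
$$\operatorname{Ext}^d_R(A,B)\supseteq\mathcal E\longrightarrow\operatorname{Ext}^d_T(L\otimes_RA,\,L\otimes_RB),$$
*in the following sense: if $\mathcal E$ denotes the classes of $d$-fold extensions with finite-length terms, then such an extension with nonzero class over $R$ has nonzero class over $T$.*

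**Proof.** Let $\pi:\widetilde T\to T$ be the universal cover. It is a product of $d$ infinite zigzags, and its order complex is homeomorphic to $\mathbb R^d$. For a module $Y$ over $T$, let $\Gamma(Y)$ be the simplicial chain complex of $\widetilde T$ with coefficients in $\pi^*Y$:
$$\Gamma(Y)_j=\bigoplus_{p_0<\dots<p_j}Y(\pi p_0).$$
The deck group $\mathbb Z^d$ makes this a bounded complex of $R$-modules. The functor $\Gamma$ is exact, so it induces a triangulated functor on bounded derived categories.

For an $R$-module $A$, the pullback $\pi^*(L\otimes_RA)$ is naturally isomorphic to the constant module with value $A$. Choose the generators of the deck group so that, under this isomorphism, they act on $A$ by $t_1,\dots,t_d$. Then $\Gamma(L\otimes_RA)=C_*(\widetilde T)\otimes_\Bbbk A$ with the diagonal action. Since $\widetilde T$ is contractible, the augmentation to $A$ is a natural $R$-linear quasi-isomorphism.

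Hence $\Gamma$ sends the class of $L\otimes_R\varepsilon$ to the class of $\varepsilon$, for every extension $\varepsilon$ with finite-length terms. If the former class vanishes, so does the latter. ∎

**Proof of Proposition 5.** Extend $L$ from $T\subseteq G$ to $G$ by
$$\widehat L(z)=\operatorname*{colim}_{p\in T,\ p\le z}L(p).$$
Each $\widehat L(z)$ is a finitely generated $R$-module, and $\widehat L$ restricts to $L$ on $T$.

Let $N$ be the direct sum of the members of $\mathcal N$. A projective presentation of $N$ gives an $R$-linear map $\varphi:\bigoplus_i\widehat L(a_i)\to\bigoplus_j\widehat L(b_j)$ such that
$$\operatorname{Hom}(N,\widehat L\otimes_RA)=\ker(\varphi\otimes_RA),$$
naturally in $A$. Since $R$ is a Noetherian domain, there is a nonzero $f\in R$ such that $\operatorname{coker}\varphi$ and all $\widehat L(z)$ become free over $R_f$. The kernel and image of $\varphi_f$ are then projective direct summands of its source and target. Therefore both functors
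$$A\mapsto\widehat L\otimes_RA\qquad\text{and}\qquad A\mapsto\operatorname{Hom}(N,\widehat L\otimes_RA)$$
are exact on $R_f$-modules.

Choose a maximal ideal of $R$ that does not contain $f$, and let $\kappa$ be its residue field. Then $\kappa$ is finite-dimensional over $\Bbbk$. The local ring at this ideal is regular of dimension $d$, so $\operatorname{Ext}^*_R(\kappa,\kappa)$ is an exterior algebra on $d$ classes of degree one. Splicing these $d$ extensions gives a $d$-fold extension $\varepsilon$ of $\kappa$ by $\kappa$ with nonzero class. Its terms are $R_f$-modules of finite length.

Put $X=\widehat L\otimes_R\kappa$. Then $\widehat L\otimes_R\varepsilon$ is an exact sequence
$$0\to X\to Y_{d-1}\to\dots\to Y_0\to X\to0 \tag{5}$$
that stays exact under $\operatorname{Hom}(N,-)$. Its class is nonzero, because its restriction to $T$ has nonzero class by Lemma 4.

Suppose that $0\to N_{d-1}\to\dots\to N_0\to X\to0$ is exact, with all $N_j\in\operatorname{add}\mathcal N$. Since (5) is exact under each $\operatorname{Hom}(N_j,-)$, the identity of $X$ lifts step by step to a map from this sequence to (5). The class of (5) is then the image of a class in $\operatorname{Ext}^d(X,0)=0$, a contradiction. The bound $\operatorname{repdim}G\ge d+2$ follows from (A1). ∎

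**Proof of Theorem 3.** By Proposition 4, $G$ contains a product of $n-1$ crowns. Proposition 5 gives $\operatorname{repdim}G\ge n+1$, and Theorem 2 gives the reverse inequality. ∎

## D Proofs for Section 6

**Proof of Theorem 4.** Let $Q$ be a subposet of a two-dimensional grid $G$. Let $\mathcal M|_Q$ consist of the restrictions of the modules in Theorem 2. It is a generator–cogenerator, because for $a\in Q$ the modules $P_a$ and $I_a$ restrict to the corresponding projective and injective over $Q$.

Let $X$ be a module over $Q$, and let $\widehat X$ be its right Kan extension to $G$. Then $\widehat X|_Q=X$, and restriction gives a bijection $\operatorname{Hom}(M,\widehat X)\to\operatorname{Hom}(M|_Q,X)$ for every module $M$ over $G$.

Take an $\mathcal M$-resolution $0\to M_1\to M_0\to\widehat X\to0$. Its restriction to $Q$ is exact. For $M\in\mathcal M$, any map $M|_Q\to X$ extends to $M\to\widehat X$, lifts to $M_0$, and then restricts to a lift $M|_Q\to M_0|_Q$. The restricted sequence is therefore an $\mathcal M|_Q$-resolution, and (A1) applies. ∎

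**Proof of Corollary 1.** If there are infinitely many indecomposables, (A2) and Theorem 2 give the value $3$. Otherwise (A2) gives a value at most $2$. Values below $2$ occur only for semisimple algebras (Auslander, 1971), and the incidence algebra of a grid is not semisimple. ∎

## E Comparison with Other Methods

**Tensor products of hereditary algebras.** Ringel (2012) showed that a tensor product of $n$ path algebras of representation-infinite bipartite quivers has representation dimension $n+2$. The factors of a grid are representation-finite and may contain arbitrarily long paths, so that theorem does not apply.

**Rank-exact resolutions.** Resolutions by all hooks (Botnan et al., 2024) make the rank of every structure map additive. Theorem 1 asserts this only for balanced pairs. In exchange, the length drops from $2n-2$ to $n-1$. Balance enters the proof at one point: it makes the convex set $W$ in Lemma 1 nonempty.

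**Resolutions indexed by arrangements.** The cells of $V$ form the Coxeter complex of affine type $A_{n-1}$, and (1) resembles the resolutions on buildings of Schneider & Stuhler (1997). Rounding real parameters to obtain short resolutions also appears in toric geometry (Faber et al., 2019; Hanlon et al., 2024). In our setting each cell carries a one-parameter module, and its barcode is what makes the terms of the resolution come from a finite family.
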